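# IRREVERSIBLE VON NEUMANN–GALE TECHNOLOGIES WITH STORAGE ON WIENER SPACE ARE STOCHASTIC DIFFERENTIAL INCLUSIONS WITH JUMPS

Claude

*Autonomous unpublished manuscript*

A production model with nonnegative stocks and Brownian information is specified only by the input-output pairs feasible over each time interval. These are assumed to form convex cones, to satisfy closedness and concatenation conditions, to permit storage and disposal, and to give no output without input. Then either some feasible program has an oscillatory discontinuity, or the right limits of every program form a semimartingale. In the second case the model is exactly a convex stochastic differential inclusion with jumps, which is essentially unique, and its prices solve the adjoint inclusion. The stationary models of this kind are classified by finite-dimensional cones. In the first case the representation can fail.

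## INTRODUCTION

Convex models of production in continuous time are usually written from the outset in differential form. Rockafellar [1] treats autonomous problems whose states $q$ and prices $p$ lie in cones $Q$ and $P$ with nonempty interior. The appropriate state arcs there have bounded variation, with singular part in the polar cone $P^\circ$, and along an optimal pair $q\cdot p$ is absolutely continuous. See also [2], and see [3] for the passage from a Lagrangian to its semigroup of transition costs. In Bismut's stochastic theory [4], the Lagrangian depends on a diffusion coefficient as well.

In discrete time no such form has to be postulated. The model of von Neumann and Gale [5] is just a convex cone of input-output pairs, and duality follows from a few axioms, even under uncertainty [6].

In this paper we ask whether such axioms force the differential form when time is continuous and the future is uncertain. The answer is yes, provided that stocks cannot oscillate infinitely often in finite time. This condition turns out to be equivalent to a stochastic version of the assumption $\operatorname{int}P\ne\emptyset$ in [1]. Semimartingale states, a pointwise constraint on drift and diffusion, and a cone of singular directions then all appear as conclusions. No growth, Lipschitz or integrability condition is imposed on the technology. If the condition is dropped, Brownian local time makes it possible for two different technologies to have the same infinitesimal description.

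The closest precedents concern one good. Žitković [7] proved a bipolar theorem for nonnegative processes, and Kardaras [8] derived the semimartingale property for abstract sets of wealth processes. Generators were found for dominated nonlinear expectations in [9], and for time-consistent concave monetary utilities in [10]. For several goods, Ararat and Feinstein [11] represent set-valued risk measures by difference inclusions in discrete time. The continuous-time duality of Campi and Schachermayer [12] starts from given exchange cones. We know of no earlier derivation of a stochastic differential inclusion for several goods from input-output axioms.

Our restrictions are that the noise is Brownian, returns to scale are constant, and goods can be stored and discarded. We determine exactly which inclusions occur only in the stationary case.

Let $\Omega$ be the space of continuous paths in $R^m$ starting at $0$, with Wiener measure $\mathbb P$, coordinate process $W$ and augmented filtration $(\mathcal F_t)$. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, and $\mathcal X_t$ for the set of all $\mathcal F_t$-measurable random vectors in $R^n_+$. Vectors are ordered componentwise, $x\gg0$ means that all components are positive, $e=(1,\dots,1)$, and $e_i$ is the $i$th unit vector.

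The data are sets

$$(1.1)\qquad T(s,t)\subset\mathcal X_s\times\mathcal X_t,\qquad 0\le s<t<\infty .$$

Membership of $(x,y)$ means that the stock $x$ at time $s$ can be turned into $y$ at time $t$. The pairs of prices at which no operation earns an expected profit form the set

$$(1.2)\qquad T^*(s,t)=\{(a,b)\in\mathcal X_s\times\mathcal X_t\mid \mathbb E_s[b\cdot y]\le a\cdot x\ \text{ for all }(x,y)\in T(s,t)\}.$$

## STATEMENT OF THE MAIN RESULTS

The family (1.1) will be called a *technology* if it satisfies the following three assumptions.

**ASSUMPTION 1.** *For all $s<t$:*

(i) *$T(s,t)$ is closed under addition and under multiplication by nonnegative $\mathcal F_s$-measurable scalars;*

(ii) *with $(x,y)$ it contains every $(x',y')\in\mathcal X_s\times\mathcal X_t$ having $x'\ge x$ and $y'\le y$;*

(iii) *it contains $(0,y)$ only if $y=0$;*

(iv) *it contains $(x,x)$ for every $x\in\mathcal X_s$.*

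**ASSUMPTION 2.** *For $r<s<t$, one has $(x,y)\in T(r,t)$ if and only if $(x,x')\in T(r,s)$ and $(x',y)\in T(s,t)$ for some $x'$.*

**ASSUMPTION 3.** *If $(x_k,y_k)\in T(s_k,t_k)$, $(s_k,t_k)\to(s,t)$ with $s<t$, and $(x_k,y_k)\to(x,y)$ in probability, then $(x,y)\in T(s,t)$.*

The storage condition (iv) is partly a choice of units. If each good can be carried forward in proportion to some positive continuous adapted process, division by these processes gives (iv).

Let $D$ be the set of nonnegative dyadic rationals. A *program* is a family $(\gamma_t)_{t\in D}$ with $(\gamma_s,\gamma_t)\in T(s,t)$ whenever $s<t$. A *price system* $(\pi_t)_{t\in D}$ is defined in the same way from $T^*$. By (iv), its components are nonnegative supermartingales. It therefore has right and left limits along $D$, which we denote by $p_t$ and $p_{t-}$, with $p_{0-}=\pi_0$.

**DEFINITION.** *A technology is* irreversible *if every program almost surely has finite limits along $D$ from the right at all $t\ge0$ and from the left at all $t>0$.*

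This excludes, for instance, free exchange of two goods in both directions throughout a time interval.

**THEOREM 1.** *For a technology, the following are equivalent.*

(a) *It is irreversible.*

(b) *Every program has one-sided limits, and its right limits form a semimartingale.*

(c) *There is a sequence of price systems $\pi^k$ such that, almost surely, the vectors $p^k_t$ span $R^n$ for every $t\ge0$, and the vectors $p^k_{t-}$ span $R^n$ for every $t>0$.*

An *arc* on $[s,t]$ is a right-continuous semimartingale $q$ in $R^n_+$, together with an initial value $q_{s-}\in\mathcal X_s$. As in [1], jumps are allowed at both ends. The arc *joins* $q_{s-}$ to $q_t$. It is *feasible* if $(q_{r-},q_u)\in T(r,u)$ whenever $s\le r<u\le t$.

A *clock* is a process $\kappa_t=t+\kappa'_t$, where $\kappa'$ is continuous, adapted, nondecreasing, and carried by a predictable set $N_\kappa$ whose time sections are Lebesgue null. Relative to a clock, arcs $q$ and $p$ decompose as

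$$(2.1)\qquad dq=v\,d\kappa+z\,dW+dq^{sc}+\Delta q,\qquad dp=w\,d\kappa+\zeta\,dW+dp^{sc}+\Delta p .$$

Here $q^{sc}$ and $p^{sc}$ are continuous, of finite variation, and singular with respect to $d\kappa$. We set $z=\zeta=0$ on $N_\kappa$.

A *local model* consists of a clock and predictable closed convex cones

$$\Gamma_t(\omega)\subset R^n_+\times R^n\times R^{n\times m},\qquad J_t(\omega)\subset R^n_+\times R^n_+ .$$

We require that $\Gamma_t$ contain $(x,-u,0)$ for all $x,u\ge0$, and that on $N_\kappa$ its members have $z=0$. The cone $J_t$ must permit disposal and storage, as in (ii) and (iv). Finally, with

$$(2.2)\qquad K_t=\{v\mid(0,v,0)\in\Gamma_t\},$$

we require that almost surely $J_t=\{(x,y)\ge0\mid y-x\in K_t\}$ for all but countably many $t$.

A *solution* of the local model is an arc such that

$$(2.3)\qquad (q,v,z)\in\Gamma\ \ d\kappa\text{-a.e.},\qquad \frac{dq^{sc}}{|dq^{sc}|}\in K\ \ |dq^{sc}|\text{-a.e.},\qquad (q_{r-},q_r)\in J_r\ \text{ for all }r .$$

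Let $\Gamma^*_t$ be the set of $(p,w,\zeta)$ with $p\cdot v+w\cdot x+\zeta\cdot z\le0$ for all $(x,v,z)\in\Gamma_t$. An *adjoint solution* is an arc such that

$$(2.4)\qquad (p,w,\zeta)\in\Gamma^*\ \ d\kappa\text{-a.e.},\qquad dp^{sc}\le0,\qquad p_r\cdot y\le p_{r-}\cdot x\ \text{ for all $r$ and }(x,y)\in J_r .$$

A local model is a *generator* of $T$ if, on every interval, its solutions are exactly the feasible arcs.

**THEOREM 2.** *Every technology has a generator. The cone $J$ is unique up to an evanescent set. The cone $\Gamma$ is unique $dt\,d\mathbb P$-a.e., and also $d\kappa\,d\mathbb P$-a.e. once the clock is fixed. If the technology is irreversible, then for all $s<t$:*

(a) *$(x,y)\in T(s,t)$ if and only if some solution on $[s,t]$ joins $x$ to $y$;*

(b) *$(a,b)\in T^*(s,t)$ if and only if some adjoint solution on $[s,t]$ joins $a$ to $b$.*

*Without irreversibility, already for $n=2$, different technologies can have the same generator, and the pairs joined by solutions need not be dense in $T(s,t)$.*

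The singular clock and the exceptional cones $J_t$ accommodate, for example, a good which grows with Brownian local time or doubles at a hitting time. Both disappear in the autonomous case.

Fix $h>0$ and let $\theta_h\omega=\omega(h+\cdot)-\omega(h)$. For a random variable $f$, let the *section* $f^\omega(\omega')$ be its value on the path which follows $\omega$ until $h$ and then has the increments of $\omega'$. Call $T$ *stationary* if, for all $h,s,t$, a pair $(x,y)\in\mathcal X_{s+h}\times\mathcal X_{t+h}$ belongs to $T(s+h,t+h)$ exactly when $(x^\omega,y^\omega)\in T(s,t)$ for almost every $\omega$.

**THEOREM 3.** *Let $\Gamma\subset R^n_+\times R^n\times R^{n\times m}$ be a closed convex cone containing $(x,-u,0)$ for all $x,u\ge0$, and suppose that $K=\{v\mid(0,v,0)\in\Gamma\}$ contains no line. Consider the arcs with*

$$(2.5)\qquad dq=v\,dt+z\,dW+dC,\qquad(q,v,z)\in\Gamma\ \text{ a.e.},$$

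*where $dC$ is a singular $K$-valued measure, atoms being allowed. The pairs joined by these arcs form a stationary irreversible technology. Every stationary irreversible technology arises in this way from exactly one such $\Gamma$.*

The condition on $dC$ is the $P$-singular monotonicity of [1], for $P=K^\circ$. The optimality conditions of [1] have the following counterpart.

**THEOREM 4.** *Consider an irreversible technology, a horizon $H>0$ and an initial stock $x\gg0$. Let $U(\omega,y)\ge0$ be $\mathcal F_H$-measurable in $\omega$, and finite, continuous, concave and nondecreasing in $y\in R^n_+$. Let $q$ be a solution on $[0,H]$ with $q_{0-}=x$ and $\mathbb EU(q_H)<\infty$. Then $q_H$ maximizes $\mathbb EU(y)$ subject to $(x,y)\in T(0,H)$ if and only if there is an adjoint solution $p$ such that*

(a) *$p_H$ is almost surely a supergradient of $U$ at $q_H$;*

(b) *$p\cdot q$ is a martingale with initial value $p_{0-}\cdot x$.*

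By (3.1) below, condition (b) implies the complementarity relations

$$(2.6)\qquad p\cdot v+w\cdot q+\zeta\cdot z=0\ \ d\kappa\text{-a.e.},\qquad p\cdot dq^{sc}=q\cdot dp^{sc}=0,\qquad\Delta(p\cdot q)=0 .$$

## PROOFS

We use standard facts about processes [13], [14] and measurable selections [15, Chapter 14]. On Wiener space every local martingale is a stochastic integral of $W$, and so is continuous. All stopping times and all adapted càdlàg processes are predictable, $\mathcal F_0$ is trivial, and $L^1$ is separable.

Nonnegative supermartingales are understood without an integrability requirement, and the initial value at $s-$ counts as part of the process. A nonnegative semimartingale is a supermartingale exactly when its finite variation part is nonincreasing. In particular, its jumps are then downward. By Itô's formula, the finite variation part of $p\cdot q$ is the sum of three mutually singular terms:

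$$(3.1)\qquad(p\cdot v+w\cdot q+\zeta\cdot z)\,d\kappa+(p\cdot dq^{sc}+q\cdot dp^{sc})+\Delta(p\cdot q).$$

We also use [16, Lemma A1.1]: for any nonnegative random variables $f_k$, there are convex combinations of $f_k,f_{k+1},\dots$ which converge almost surely in $[0,\infty]$. By a diagonal argument, the same weights can serve countably many sequences. We refer to this operation as *averaging*.

### Finitely many periods

The first two lemmas are forms, without integrability, of discrete-time duality and of the bipolar theorem; compare [6], [7].

A *stage* from $s$ to $t\ge s$ is a set $S$ of pairs $(x,y)$ of nonnegative random vectors, measurable at $s$ and $t$ respectively and possibly of different dimensions. It must be closed in probability, satisfy (i)–(iii), and contain a pair with $y\gg0$. Define $S^*$ as in (1.2).

Suppose that $(x_k,y_k)\in S$ converge almost surely to $(x,y)$, where $x$ is finite and $y$ might have infinite components. Then $(\varepsilon x,e\wedge\varepsilon y)\in S$. Letting $\varepsilon\downarrow0$ and using (iii), we obtain

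$$(3.2)\qquad y\text{ is finite and }(x,y)\in S .$$

For consecutive stages, let $S_1S_2$ be their concatenation, as in Assumption 2. It is closed, by averaging and (3.2). It has a strictly positive output, since any input of $S_2$ can be scaled below a strictly positive output of $S_1$. Thus it is a stage.

**LEMMA 1.** *Let $S_i$ be a stage from $t_{i-1}$ to $t_i$, for $i=1,\dots,N$. Let $\mathcal C$ be the set of adapted integrable signed sequences $c=(c_0,\dots,c_N)$ for which there exist $(x_{i-1},y_i)\in S_i$ with*

$$c_i\le y_i-x_i\quad(0\le i\le N),\qquad y_0=0,\quad x_N=0 .$$

*Then $\mathcal C$ is closed in the norm $\mathbb E\sum|c_i|_1$, and every adapted integrable $c$ satisfies*

$$(3.3)\qquad\operatorname{dist}(c,\mathcal C)\le\sup\Big\{\mathbb E\sum\pi_i\cdot c_i\ \Big|\ 0\le\pi_i\le e,\ (\pi_{i-1},\pi_i)\in S_i^*\Big\}.$$

*Proof.* Given an almost surely convergent sequence in $\mathcal C$, average the corresponding $x_i$ and $y_i$. The limits $x_0,y_1,x_1,\dots$ are finite in succession, by the defining inequalities and (3.2). This proves closedness.

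By the Hahn–Banach theorem, the distance to the convex cone $\mathcal C$ is the supremum of $\mathbb E\sum\pi_i\cdot c_i$ over the $\pi$ in the unit ball of $L^\infty$ which are nonpositive on $\mathcal C$. Such a $\pi$ is nonnegative, and $\mathbb E\,\pi_i\cdot y\le\mathbb E\,\pi_{i-1}\cdot x$ for bounded $(x,y)\in S_i$. For a general pair, apply this to $1_A(x,y\wedge ke)$, where $A\in\mathcal F_{t_{i-1}}$ and $x$ is bounded on $A$. Letting $k\to\infty$ gives $(\pi_{i-1},\pi_i)\in S_i^*$. ∎

**LEMMA 2.** *If $S$ is a stage, then $S^*$ is a stage, $S^{**}=S$, and countably many members of $S^*$ suffice to test membership in $S$. For consecutive stages, $(S_1S_2)^*=S_1^*S_2^*$.*

*Proof.* If a nonnegative pair $(x,y)$ is not in $S$, neither is its truncation $1_{\{x\le ke\}}(x,y\wedge ke)$ for large $k$. A bounded nonnegative pair belongs to $S$ exactly when $(-x,y)\in\mathcal C$, with $N=1$. Lemma 1 thus gives $S^{**}=S$. Since $L^1$ is separable, countably many separating functionals cut out $\mathcal C$, and these provide countably many bounded tests.

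Let $(a,b)$ be a convergent sum of these tests with positive weights. If the $i$th component of $b$ vanishes on $A$, then $(0,1_Ae_i)$ passes every test, so $A$ is null. Thus $b\gg0$; this is the Kreps–Yan argument. The set $S^*$ is closed by Fatou's lemma, and it satisfies (iii) because $S$ has a strictly positive output. Conditions (i) and (ii) are clear, so $S^*$ is a stage.

The stage $S'=S_1^*S_2^*$ lies in $(S_1S_2)^*$ by iterated conditioning. Truncation and Lemma 1 with $N=2$, applied to $(-x,0,y)$, show that $(S')^*\subset S_1S_2$. Hence $(S_1S_2)^*\subset(S')^{**}=S'$. ∎

Consequently $T^*$ also satisfies Assumption 2. Any pair in $T(s,t)$ or $T^*(s,t)$ can be *interpolated* on $D\cap(s,t)$ by inserting the dates one at a time.

**LEMMA 3.** *There are price systems $\pi^k$, $k\ge0$, with $\pi^0\gg0$, such that for all real $s<t$ a pair $(x,y)\in\mathcal X_s\times\mathcal X_t$ belongs to $T(s,t)$ if and only if*

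$$(3.4)\qquad\mathbb E_s[p^k_t\cdot y]\le p^k_{s-}\cdot x\quad\text{for all }k .$$

*This remains true if countably many further price systems are adjoined.*

*Proof.* For each integer $H\ge1$, interpolate a pair in $T^*(0,H)$ with strictly positive terminal value, and continue it by zero. A suitably weighted sum of these systems is $\pi^0$.

For each $s<t$ in $D$ and each of the countably many tests $(a,b)$ for $T(s,t)$, choose an $\mathcal F_s$-measurable $\lambda>0$ with $\lambda a\le\pi^0_s$. Follow $\pi^0$ before $s$, an interpolation of $\lambda(a,b)$ on $[s,t]$, and zero afterwards. These are the other systems $\pi^k$.

Now fix real $s<t$. For a rational vector $\xi\ge0$ put $y_\xi=y1_{\{x\le\xi\}}$. Take $s'<s$ and $t'>t$ in $D$, with $s'=0$ if $s=0$. If $(x,y)\in T(s,t)$, then $(\xi,y_\xi)\in T(s',t')$, so every price system satisfies

$$(3.5)\qquad\mathbb E_{s'}[\pi_{t'}\cdot y_\xi]\le\pi_{s'}\cdot\xi .$$

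Let $t'\downarrow t$ and then $s'\uparrow s$. We get $\mathbb E_s[p_t\cdot y]\le p_{s-}\cdot\xi$ on $\{x\le\xi\}$. Since $\xi$ is arbitrary, (3.4) follows.

Conversely, (3.4) and the supermartingale property of $\pi^k$ give (3.5) for each $k$. Thus $(\xi,y_\xi)\in T(s',t')$, and by Assumption 3 this pair lies in $T(s,t)$. Let $x_j$ be $x$ rounded up to the lattice $2^{-j}Z^n$. Property (i) and closedness give $(x_j,y)\in T(s,t)$, and we let $j\to\infty$. ∎

### Proof of Theorem 1

Clearly (b) implies (a).

Assume (c), and let $\gamma$ be a program. The supermartingales $V^k=\pi^k\cdot\gamma$ have one-sided limits. On either side of any time, some $n$ of the $\pi^k$ converge to a basis, so $\gamma$ has one-sided limits too.

Put $G^N=\sum_{k\le N}p^k(p^k)^\top$, and let $\tau_N$ be the first time its least eigenvalue is below $1/N$. By (c) and compactness of bounded time intervals, $\tau_N\uparrow\infty$. Before $\tau_N$,

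$$\gamma_{t+}=(G^N_t)^{-1}\sum_{k\le N}V^k_{t+}\,p^k_t .$$

Replace inversion by a smooth function which agrees with it on the symmetric matrices having eigenvalues at least $1/N$. Then the right side is a semimartingale. A process which agrees with a semimartingale on each $[0,\tau_N)$ is itself one [14, Theorem II.6]. This proves (b).

It remains to show that (a) implies (c). The idea is that a direction invisible to all prices can be traversed back and forth with arbitrarily small total loss.

Call a stopping time *simple* if it takes finitely many values, all in $D$. For simple $\sigma<\rho$, say that *$x$ at $\sigma$ yields $y$ at $\rho$* if, on some finite grid in $D$ containing their values, there is a nonnegative adapted sequence $\gamma$ with $\gamma_\sigma=x$, $\gamma_\rho=y$ and

$$1_{\{\sigma\le t_i<\rho\}}(\gamma_{t_i},\gamma_{t_{i+1}})\in T(t_i,t_{i+1})\quad\text{for all }i .$$

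By Assumptions 1 and 2 the grid can be refined. Such transfers can be multiplied by nonnegative $\mathcal F_\sigma$-measurable scalars and chained together. A chain starting at time $0$ can be completed to a program.

**LEMMA 4.** *Given $H\in D$ and $\varepsilon>0$, there is $\eta>0$ with the following property. Let $0<\sigma<\rho\le H$ be simple. Let $x\ge e/2$ and $y\ge0$ be bounded, and measurable at $\sigma$ and $\rho$ respectively. Suppose that*

$$\mathbb E[\pi_\rho\cdot y-\pi_\sigma\cdot x]\le\eta$$

*for all price systems with $\pi_0,\pi_\sigma,\pi_\rho\le e$. Then $x$ at $\sigma$ yields $\lambda y$ at $\rho$, for some $\mathcal F_\rho$-measurable $\lambda\in[0,1]$ with $\mathbb E\lambda\ge1-\varepsilon$.*

*Proof.* Take a grid $0=t_0<\dots<t_N=H$ containing the values of $\sigma$ and $\rho$. Put $c_i=y1_{\{\rho=t_i\}}-x1_{\{\sigma=t_i\}}$. The price sequences in (3.3) extend to price systems, so $\operatorname{dist}(c,\mathcal C)\le\eta$. Hence $c-u\in\mathcal C$ for some adapted $u\ge0$ with $\mathbb E\sum|u_i|_1\le2\eta$. Let $x_i,y_i$ be the corresponding inputs and outputs.

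We pay the subsidies $u_i$ out of a stored reserve. Define

$$R_{-1}=\sqrt\eta\,e,\qquad R_i=R_{i-1}-u_i,\qquad A_i=\{R_i\ge0\},\qquad\gamma_{t_i}=1_{A_i}(y_i+R_{i-1}).$$

The events $A_i$ decrease, and $\mathbb P(A_N)\ge1-2\sqrt\eta$. On $A_i$ we have $\gamma_{t_i}-c_i\ge x_i+R_i\ge0$. Storage and disposal therefore give

$$(\gamma_{t_i}-1_{A_i}c_i,\ \gamma_{t_{i+1}})\in T(t_i,t_{i+1}).$$

Thus $\sqrt\eta\,e$ at $0$ yields $\gamma_\sigma$ at $\sigma$. Also $x+\gamma_\sigma$ at $\sigma$ yields $1_Ay$ at $\rho$, where $A$ coincides with $A_i$ on $\{\rho=t_i\}$.

The first transfer gives $\mathbb E[\pi^0_H\cdot\gamma_\sigma]\le\sqrt\eta\,\pi^0_0\cdot e$. Since $\pi^0_H\gg0$, the event $B=\{\gamma_\sigma\le\varepsilon x/3\}$ has probability tending to $1$ as $\eta\downarrow0$, uniformly in the data. The choice $\lambda=1_{A\cap B}/(1+\varepsilon/3)$ now works for small $\eta$. ∎

Assume (a). We claim the following.

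(3.6) *For every bounded stopping time $\tau$, there are countably many price systems whose values $p_\tau$ almost surely span $R^n$. If $\tau>0$, the same is true of $p_{\tau-}$.*

In either case choose a countable family which maximizes the expected dimension of the span. The corresponding value of any other price system then lies almost surely in that span. If the claim fails, there is therefore an $\mathcal F_\tau$-measurable vector $d$, with $|d|_\infty\le1/2$ and $\mathbb P(d\ne0)>0$, such that one of the following holds:

(R) $p_\tau\cdot d=0$ for all price systems;

(L) $p_{\tau-}\cdot d=0$ for all price systems.

In case (R), the simple times $\sigma_j=2^{-j}(\lfloor2^j\tau\rfloor+3)$ decrease strictly to $\tau$.

In case (L), let $\nu_j$ announce $\tau$. Start with $\sigma_0=0$, and let $\sigma_{j+1}$ be the first point of a dyadic grid strictly after $\sigma_j\vee\nu_{j+1}$. Choose summable meshes so fine that

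$$\sum_j\mathbb P(\sigma_j<\tau\le\sigma_{j+1})<\mathbb P(d\ne0).$$

Then $\sigma_j$ increases strictly to a bounded time $\tau'\ge\tau$, and $d1_{\{\tau'=\tau\}}$ is not almost surely zero. Replace $\tau$ and $d$ by $\tau'$ and this vector. Property (L) is preserved.

In both cases put $f^\pm=e\pm d$ and $f_j^\pm=\mathbb E[f^\pm\mid\mathcal F_{\sigma_j}]$. These vectors lie between $e/2$ and $3e/2$, and $f_j^\pm\to f^\pm$. When $\sigma_i<\sigma_j$, define

$$\delta(i,j)=\sup\mathbb E[\pi_{\sigma_j}\cdot f_j^\mp-\pi_{\sigma_i}\cdot f_i^\pm]\ge0 ,$$

where the supremum is over both signs and all price systems with $\pi_0,\pi_{\sigma_i},\pi_{\sigma_j}\le e$. We shall prove

$$(3.7)\qquad\lim_j\delta(j,i)=0\ \text{ for each $i$ in case (R)},\qquad\lim_i\limsup_j\delta(i,j)=0\ \text{ in case (L)}.$$

Fix $i$, and let $\delta$ be the relevant upper limit in $j$. Choose price systems $\pi^{(j)}$ attaining it in the limit along a subsequence, with a fixed sign, say the upper one. Average them at every date of $D$. The limit $\pi$ is a price system, by (3.2).

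In case (R) we have $f_j^\pm=f^\pm$. For $l\le j$, optional sampling gives $\mathbb E[\pi^{(j)}_{\sigma_l}\cdot f^+]\le\mathbb E[\pi^{(j)}_{\sigma_j}\cdot f^+]$. Bounded convergence at $\sigma_i$ and Fatou's lemma at $\sigma_l$ yield

$$\delta\le\mathbb E[\pi_{\sigma_i}\cdot f^-]-\mathbb E[\pi_{\sigma_l}\cdot f^+].$$

Let $l\to\infty$ and use $\mathbb E[\pi_{\sigma_i}\mid\mathcal F_\tau]\le p_\tau$. Then $\delta\le\mathbb E[p_\tau\cdot(f^--f^+)]=0$.

In case (L), average the vectors $\pi^{(j)}_{\sigma_j}$ at the same time, obtaining an $\mathcal F_\tau$-measurable limit $b\le e$. Optional sampling gives $\pi_{\sigma_l}\ge\mathbb E[b\mid\mathcal F_{\sigma_l}]$ for every $l$, so $p_{\tau-}\ge b$. It also gives

$$\delta=\mathbb E[b\cdot f^--\pi_{\sigma_i}\cdot f_i^+]\le\mathbb E[b\cdot f^--p_{\tau-}\cdot f_i^+].$$

Put $\alpha_i=|f_i^+-f^+|_\infty$. Then $f_i^+\ge\max(1-2\alpha_i,0)f^+$, while $p_{\tau-}\cdot f^+=p_{\tau-}\cdot f^-\ge b\cdot f^-$. Hence $\delta\le3n\,\mathbb E\alpha_i$, which tends to zero. This proves (3.7).

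Fix $0<\varepsilon<\frac23\mathbb E|d|_\infty$. By (3.7) we can pass to a subsequence, again denoted $\sigma_1,\sigma_2,\dots$, such that Lemma 4 applies between $\sigma_l$ and $\sigma_{l+1}$, in their time order, with loss at most $\varepsilon2^{-l}$. Let $f_l$ be $f_l^+$ for even $l$ and $f_l^-$ for odd $l$.

Start with $2e$ at time $0$, store it until the earliest of $\sigma_1,\dots,\sigma_N$, and chain the transfers. This gives a program with

$$(3.8)\qquad\gamma_{\sigma_l}=\Lambda_lf_l,\qquad0\le\Lambda_l\le1,\qquad\mathbb E\Lambda_l\ge1-\varepsilon$$

for $l\le N$. Averaging over $N$ gives a program satisfying (3.8) for all $l$. For this program,

$$\liminf_l\mathbb E|\gamma_{\sigma_{l+1}}-\gamma_{\sigma_l}|_\infty\ge2\,\mathbb E|d|_\infty-3\varepsilon>0 .$$

But (a) and bounded convergence make the left side zero. This contradiction proves (3.6).

Finally, fix $H$. For a countable family of price systems, let $\tau$ be the infimum of the times at which one of the spanning conditions in (c) fails, truncated at $H$. Choose the family to maximize $\mathbb E\tau$, by taking the union of a maximizing sequence. Adjoin the systems furnished by (3.6). Spanning then holds at $\tau$ and, by right continuity, for a short time afterwards. Maximality forces $\tau=H$. The union of these families over integer $H$ gives (c). ∎

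### Construction of the generator

In any local model, solutions remain solutions when they are stopped, restricted to a subinterval, or deprived of their initial jump. The next lemma shows that there are enough solutions to detect the cones.

**LEMMA 5.** *Let $\Gamma'$ and $J'$ be predictable closed-valued multifunctions. If every solution on $[s,t]$ has $(q,v,z)\in\Gamma'$ $d\kappa\,d\mathbb P$-a.e., then $\Gamma\subset\Gamma'$ $d\kappa\,d\mathbb P$-a.e. on $[s,t]$. If every solution has $(q_{r-},q_r)\in J'_r$ for all $r$, then $J\subset J'$ on $[s,t]$ outside an evanescent set.*

*Proof.* If the first conclusion fails, some predictable selection $(x,v,z)$ of $\Gamma$ lies outside $\Gamma'$ on a nonnull set. Since $\Gamma'$ is closed, there are a rational closed cube $I$, with center $\xi$, and a nonnull predictable set $B$ on which $(v,z)$ is bounded and

$$y\ge x,\quad(y,v,z)\notin\Gamma'\qquad\text{for all }y\in I .$$

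For $r\in D\cap(s,t)$, let $q=\xi$ until $r$. Then let $dq=1_B(v\,d\kappa+z\,dW)$ until the time $\rho_r$ at which $q$ reaches the boundary of $I$, and keep $q$ constant afterwards. This is a solution, because $\Gamma$ contains $R^n_+\times\{0\}\times\{0\}$. Hence $B\cap(r,\rho_r)$ is null. By continuity of the integral, the intervals $(r,\rho_r)$ cover $(s,t)$. This is a contradiction.

By disposal, rational pairs are dense in $J_r$. If the second conclusion fails, the section theorem gives a rational pair $(\xi,\xi')$ and a stopping time $\tau$, finite with positive probability, such that $\tau\in[s,t]$ and $(\xi,\xi')\in J_\tau\setminus J'_\tau$ when $\tau<\infty$. The solution equal to $\xi$ before $\tau$ and to $\xi'$ from $\tau$ on contradicts the hypothesis. ∎

We now prove Theorem 2, apart from its last sentence. Take the systems of Lemma 3. The finite variation part of $p^k$ is nonincreasing, with finite expected total variation. Let $\kappa'$ be a convergent, positively weighted sum of the variations of the continuous Lebesgue-singular parts of all the $p^k$. For the resulting clock, (2.1) reads

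$$dp^k=w^kd\kappa+\zeta^kdW+\Delta p^k,\qquad w^k\le0,\quad\Delta p^k\le0 .$$

Define

$$(3.9)\qquad\begin{aligned}\Gamma_t&=\{(x,v,z)\mid x\ge0,\ z=0\text{ on }N_\kappa,\ \ p^k_t\cdot v+w^k_t\cdot x+\zeta^k_t\cdot z\le0\text{ for all }k\},\\ J_t&=\{(x,y)\ge0\mid p^k_t\cdot y\le p^k_{t-}\cdot x\text{ for all }k\}.\end{aligned}$$

Then $K_t=\{v\mid p^k_t\cdot v\le0\text{ for all }k\}$. The cone $J_t$ has the required form whenever no $p^k$ jumps, so this is a local model.

By Lemma 3, an arc is feasible exactly when $\mathbb E_r[p^k_u\cdot q_u]\le p^k_{r-}\cdot q_{r-}$ for all $k$ and $r<u$. Taking right limits shows that this is equivalent to every $p^k\cdot q$ being a supermartingale. By (3.1), that is equivalent to (2.3). Thus (3.9) is a generator.

Uniqueness follows by applying Lemma 5 in both directions. When the clocks differ, take $\Gamma'$ to be the whole space on the Lebesgue null sets carrying their singular parts.

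Suppose now that $T$ is irreversible. Solutions are feasible, which gives half of (a). Conversely, let $(x,y)\in T(s,t)$. Interpolate this pair by $\gamma$, and put $\gamma_r=y$ for $r\ge t$. The family equal to $ke$ at dates $r\le s$ and to $1_{\{x\le ke\}}\gamma_r$ afterwards is a program. Applying Theorem 1 for each $k$, we see that $q_r=\gamma_{r+}$, with $q_{s-}=x$, is an arc joining $x$ to $y$. It is feasible by Assumption 3, and so it is a solution.

For (b), let $p$ be an adjoint solution. The last condition in (2.4) implies $p_r\in K_r^\circ$ for all but countably many $r$. Hence (3.1) is nonpositive for every solution $q$. By (a), $(p_{s-},p_t)\in T^*(s,t)$.

Conversely, interpolate a pair $(a,b)\in T^*(s,t)$ by $\pi$. Let $p$ be its right limit on $[s,t)$, with $p_{s-}=a$ and $p_t=b$. The components of $p$ are supermartingales, so $p$ is an arc and $dp^{sc}\le0$. For any solution $q$, the values

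$$a\cdot q_{s-},\qquad\pi_r\cdot q_r\ \ (r\in D\cap(s,t)),\qquad b\cdot q_t$$

form a supermartingale. Therefore so does $p\cdot q$, and the first and third terms in (3.1) are nonpositive. Lemma 5, applied to the half-spaces defined by these two inequalities, gives (2.4).

### Technologies defined by prices

The counterexample and Theorem 3 both use the following construction.

Let $\mathcal P$ be a countable family of nonnegative càdlàg vector supermartingales, each almost surely continuous at any fixed time, with $p_{0-}=p_0$. Suppose that one of them is strictly positive. Let $T_{\mathcal P}(s,t)$ consist of the $(x,y)\in\mathcal X_s\times\mathcal X_t$ for which there exist $\gamma_r\in\mathcal X_r$, $r\in D\cap(s,t)$, such that

$$(3.10)\qquad p_s\cdot x,\quad(p_r\cdot\gamma_r)_r,\quad p_t\cdot y\qquad\text{form a supermartingale for each }p\in\mathcal P .$$

**LEMMA 6.** *$T_{\mathcal P}$ is a technology. An arc $q$ is feasible for it exactly when $p\cdot q$ is a supermartingale for every $p\in\mathcal P$.*

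*Proof.* Assumption 1 is immediate, and families satisfying (3.10) can be concatenated. To split one at $u\in(s,t)$, average $\gamma_{r_j}$ along $r_j\downarrow u$. This sequence is almost surely bounded, by (3.10) for the strictly positive member. Its averaged limit $x'$ lies in $\mathcal X_u$ and satisfies $p_u\cdot x'=\lim p_{r_j}\cdot\gamma_{r_j}$ for every $p$. Inserting a right limit preserves the supermartingale inequalities, so Assumption 2 holds.

For Assumption 3, pass to almost sure convergence. Average the families $\gamma^k$ corresponding to $(x_k,y_k)$ at each $r\in D\cap(s,t)$, obtaining limits $\gamma_r$. For bounded $\mathcal F_s$-measurable $\varphi\ge0$, put

$$\varphi_k=\frac{\mathbb E_{s_k}\varphi}{1+p_{s_k}\cdot x_k}\longrightarrow\frac{\varphi}{1+p_s\cdot x}.$$

We have $\mathbb E[\varphi_k\,p_r\cdot\gamma^k_r]\le\mathbb E[\varphi_k\,p_{s_k}\cdot x_k]$. After averaging, use Fatou's lemma on the left and bounded convergence on the right. This gives $\mathbb E_s[p_r\cdot\gamma_r]\le p_s\cdot x$, and in particular $\gamma_r$ is finite. The other inequalities in (3.10) pass to the limit by the conditional Fatou lemma.

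If $q$ is feasible, then $p\cdot q$ is a supermartingale by taking right limits, as before. Conversely, if all these products are supermartingales, $q$ itself serves as $\gamma$ in (3.10). ∎

We can now finish Theorem 2. The example rests on the stop-loss start-gain paradox of Carr and Jarrow [17].

Let $n=2$, and let $B$ be the first coordinate of $W$. For $0<r\in D$ and $j\ge1$, let $\rho$ be the first time after $r$ at which $|B-B_r|=1/j$, and let $\sigma$ be the first zero of $B$ after $\rho$. The intervals $(\rho,\sigma)$ cover $\{B\ne0\}$.

Let $g$ range over the constant $e$ and the processes equal to $e$ before $\rho$, to $e_i$ on $[\rho,\sigma)$, and to $0$ afterwards, for $i=1,2$. Let $\mathcal P$ consist of the processes $\exp(lB_t-l^2t/2)\,g_t$, with $l$ an integer. Let $\mathcal P'$ be $\mathcal P$ together with

$$p'_t=(1+B_t,\,1-B_t)1_{\{t<\tau\}},\qquad\tau=\inf\{t\mid|B_t|=1\}.$$

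Lemma 6 applies to both families.

Let $q$ be a feasible arc for $T_{\mathcal P}$. Letting $l\to\pm\infty$ in (3.1) shows that each $g\cdot q$ has zero diffusion coefficient. Being a supermartingale, it is nonincreasing. Hence $q$ has finite variation, $e\cdot dq\le0$, and $dq\le0$ on $\{B\ne0\}$. Since $p'$ is a multiple of $e$ where $B=0$, we get $p'\cdot dq\le0$. Thus $p'\cdot q$ is a supermartingale. The two technologies have the same feasible arcs, and hence the same generators.

Now take $\gamma_t=(1_{\{B_t>0\}},1_{\{B_t\le0\}})$. Every $g\cdot\gamma$ is nonincreasing, so $(\gamma_0,\gamma_t)\in T_{\mathcal P}(0,t)$. For small $t$, however,

$$\mathbb E[p'_t\cdot\gamma_t]=\mathbb E[(1+|B_t|)1_{\{t<\tau\}}]=1+\sqrt{2t/\pi}+o(t)>p'_0\cdot\gamma_0 .$$

This pair therefore lies outside the closed set $T_{\mathcal P'}(0,t)$, which contains all pairs joined by solutions. Theorem 2 is proved. ∎

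### Proof of Theorem 3

First let $\Gamma$ be given. Since $K$ contains $-R^n_+$ and no line, $P=K^\circ$ is a subset of $R^n_+$ with nonempty interior. The projection of $\Gamma^*$ on its first factor has polar $K$, so it contains $\operatorname{int}P$. Choose a countable dense subset of $\Gamma^*$ consisting of triples $(a,w,\zeta)$ with $a\in\operatorname{int}P$.

Each such triple extends near $a$ to a Lipschitz map $y\mapsto(y,w(y),\zeta(y))\in\Gamma^*$. To obtain it, surround $a$ by a simplex in $\operatorname{int}P$, lift the vertices to $\Gamma^*$, subdivide at $a$, and interpolate affinely.

For small rational $\varepsilon>0$ and $r\in D$, solve

$$dY=w(Y)\,dt+\zeta(Y)\,dW+dR,\qquad Y_0=a,$$

with normal reflection in the ball about $a$ of radius $\varepsilon/2$ until time $r$, and of radius $\varepsilon$ afterwards. Equations with Lipschitz coefficients, reflected in a ball, have strong solutions with $R$ continuous and of finite variation [18].

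Choose $M$ with $My\ge e$ on the larger ball, and put $p=\exp(-M|R|)Y$, where $|R|$ is the variation process. Since $dR-MY\,d|R|\le0$, formula (3.1) shows that $p\cdot q$ is a supermartingale for every arc satisfying (2.5), including constant arcs. These continuous, strictly positive processes $p$ form a family $\mathcal P$ as in Lemma 6.

Let $\rho_r$ be the first time after $r$ at which $|Y-a|=\varepsilon$. A fourth moment estimate gives $\mathbb P(\rho_r\le r+2^{1-j})=O(4^{-j})$, uniformly in $r$. Apply the Borel–Cantelli lemma over the dyadic grids of each bounded interval. It follows that the intervals $(r,\rho_r)$ almost surely cover $(0,\infty)$.

On $(r,\rho_r)$ there is no reflection. Any arc feasible for $T_{\mathcal P}$, decomposed relative to $dt$, therefore satisfies there

$$Y\cdot v+w(Y)\cdot q+\zeta(Y)\cdot z\le0\ \text{ a.e.},\qquad Y\cdot dC\le0 .$$

The second inequality also holds for a jump at $0$. Letting $\varepsilon\downarrow0$ and using density of the triples gives (2.5).

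Thus (2.5) describes a generator of $T_{\mathcal P}$. The members of $\mathcal P$ are price systems, and they satisfy (c) of Theorem 1, as one sees by letting $a$ run through a basis and taking $\varepsilon$ small. So $T_{\mathcal P}$ is irreversible. By Theorem 2, it consists of the pairs joined by arcs (2.5), and it determines $\Gamma$.

To verify stationarity, freeze the path before time $h$. By independence of increments, almost every section of a solution on $[s+h,t+h]$ is a solution on $[s,t]$, and likewise for adjoint solutions. By Theorem 2, the sections of pairs in $T(s+h,t+h)$ and $T^*(s+h,t+h)$ thus lie in $T(s,t)$ and $T^*(s,t)$ respectively. The first fact is one implication in the definition of stationarity. The second, together with $T^{**}=T$, gives the other.

Conversely, let $T$ be stationary and irreversible. Form the generator (3.9), including among the $p^k$ the systems of Theorem 1(c).

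*The cone is constant.* By stationarity and Fubini's theorem, the shifted processes $p^k_{t-h}\circ\theta_h$ test feasibility after time $h$ as in (3.4). The shifted local model is therefore a generator there. Lemma 5 gives

$$\Gamma_{t+h}=\Gamma_t\circ\theta_h\qquad dt\,d\mathbb P\text{-a.e., for each }h .$$

For almost every $t$, the cone $\Gamma_t$ is consequently independent of $\mathcal F_h$ for all rational $h<t$. It is then independent of $\mathcal F_t$, and so is deterministic. Translation invariance makes it almost everywhere equal to one cone $\Gamma$. Its cone $K$ is the polar of $\{p^k_t(\omega)\}_k$ for almost every $(t,\omega)$, so $K$ contains no line.

By right continuity, $p^k_t\in K^\circ$ for all $t$. Also $(p^k,w^k,\zeta^k)\in\Gamma^*$ for almost every $t$, and the singular part of $p^k$ is nonincreasing. Use (3.1) with the clock $t$, writing $\Delta(p\cdot q)=p\cdot\Delta q+q_-\cdot\Delta p$. It shows that every arc (2.5) is feasible.

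Every feasible arc has $(q,v,z)\in\Gamma$ for almost every $t$. What remains is to prove that its singular part $dC$ is $K$-valued.

*Prices which move slowly.* Call $a\in R^n_+$ *slow* if there are $M<\infty$, powers of two $u_j\downarrow0$, and pairs $(a,b_j)\in T^*(0,u_j)$ such that

$$(3.11)\qquad|\mathbb Eb_j-a|+\mathbb E|b_j-a|^2\le Mu_j .$$

Stationarity implies that shifts of pairs in $T^*$ belong to $T^*$. It also implies that almost every section of a pair in $T^*(t,t+u)$ lies in $T^*(0,u)$. For the latter, test against the shifts of a countable dense subset of $T(0,u)$ and use Fatou's lemma.

Let $f=p^k\wedge Ne$, a bounded vector supermartingale, and put $g(t)=\mathbb E|f_t|^2-(2N+1)\mathbb E[e\cdot f_t]$. Expanding the square gives

$$\mathbb E\big[\,|\mathbb E_tf_{t+u}-f_t|+\mathbb E_t|f_{t+u}-f_t|^2\big]\le g(t+u)-g(t).$$

Thus $g$ is nondecreasing. For almost every $t$, it is differentiable at $t$ and $p^k_{t-}=p^k_t$ almost surely. For such $t$, Lemma 3 gives $(p^k_t,f_{t+u})\in T^*(t,t+u)$. By Fatou's lemma, the expression in brackets divided by $u$ almost surely has a finite lower limit along powers of two. Taking sections shows that $p^k_t(\omega)$ is slow for almost every $\omega$ with $p^k_t(\omega)\le Ne$.

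Since $k$ and $N$ are arbitrary, one suitable choice of $(t,\omega)$ exhibits $K$ as the polar of a countable set of slow vectors.

*The singular part.* Let $a$ be slow, and let $q$ be a feasible arc on $[s,t]$, continued as a constant. By stopping and restricting to an event in $\mathcal F_s$, we may suppose that $q$, its martingale part, and the variation of its finite variation part are bounded.

Partition $[s,\infty)$ with mesh $u=u_j$, using $q_{s-}$ as the value at $s$. For a partition point $r$, write $b=b_j\circ\theta_r$ and $\delta q=q_{r+u}-q_r$. We have $\mathbb E_r[b\cdot q_{r+u}]\le a\cdot q_r$. Hence, by (3.11), for every $\varepsilon>0$,

$$\mathbb E_r[a\cdot\delta q]\le(a-\mathbb Eb)\cdot q_r+\mathbb E_r[(a-b)\cdot\delta q]\le M_\varepsilon u+\varepsilon\,\mathbb E_r|\delta q|^2 ,$$

where $M_\varepsilon$ does not depend on $r$ or $j$.

As $j\to\infty$, the sums of $|\delta q|^2$ converge in $L^1$ to the quadratic variation $[q]$, including the initial jump. Therefore $a\cdot q_r-M_\varepsilon r-\varepsilon[q]_r$ is a supermartingale. The singular part of its finite variation part gives

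$$a\cdot dC\le\varepsilon\,d\sum|\Delta q|^2 .$$

Letting $\varepsilon\downarrow0$ yields $a\cdot dC\le0$. Thus $dC$ is $K$-valued. The feasible arcs are exactly those in (2.5), and Theorem 2(a) completes the proof. ∎

### Proof of Theorem 4

Suppose that $p$ satisfies (a) and (b). For any $(x,y)\in T(0,H)$, Theorem 2(b) gives

$$\mathbb EU(y)\le\mathbb EU(q_H)+\mathbb E[p_H\cdot y]-p_{0-}\cdot x\le\mathbb EU(q_H).$$

Conversely, suppose that $q_H$ is optimal. Adding a constant, assume $U\ge1$. The function

$$\Phi(\xi)=\sup\{\mathbb EU(y)\mid(\xi,y)\in T(0,H)\}$$

is nonnegative, concave and nondecreasing. It is finite at the interior point $x$, and hence throughout $R^n_+$. Let $a\ge0$ be a supergradient at $x$, and put $\beta_0=\Phi(x)-a\cdot x\ge0$.

Define $\hat U(y,\alpha)=\alpha U(y/\alpha)$ for $\alpha>0$, and by its limit at $\alpha=0$. This function is concave, positively homogeneous, nondecreasing and upper semicontinuous. Introduce a stage from $0$ to $H$ and a stage from $H$ to $H$:

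$$S_1=\{((\xi,\alpha),(y,\alpha'))\mid(\xi,y)\in T(0,H),\ 0\le\alpha'\le\alpha\},$$

$$S_2=\{((y,\alpha'),u)\mid0\le u\le\hat U(y,\alpha')\}.$$

The inequality $\Phi(\xi)\le a\cdot\xi+\beta_0$ implies $((a,\beta_0),1)\in(S_1S_2)^*$. Lemma 2 supplies an intermediate price $(b,\beta)$. It satisfies

$$(a,b)\in T^*(0,H),\qquad\mathbb E\beta\le\beta_0,\qquad U(y)\le b\cdot y+\beta\ \text{ for all }y\ge0,\text{ almost surely}.$$

Consequently

$$\Phi(x)=\mathbb EU(q_H)\le\mathbb E[b\cdot q_H]+\mathbb E\beta\le a\cdot x+\beta_0=\Phi(x).$$

Equality holds throughout. So $b$ is almost surely a supergradient of $U$ at $q_H$, and $\mathbb E[b\cdot q_H]=a\cdot x$. By Theorem 2(b), an adjoint solution $p$ joins $a$ to $b$. The supermartingale $p\cdot q$ has constant expectation and is therefore a martingale. ∎
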